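\documentclass{article}
\usepackage{amsmath, amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\sc Proof:}}{~\hfill$\Box$\medskip}
\def\e{\mathrm{e}}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\one{\mathbf{1}}
\def\cL{\mathcal{L}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\Ai{\operatorname{Ai}}
\def\Tr{\operatorname{Tr}}
\begin{document}

\title{Expanding variance profiles, the expected characteristic polynomial and the gaps between Hermite roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that the expected characteristic polynomial of a random Hermitian matrix with independent centred entries retains the fine structure of the Hermite polynomial for a large class of unequal, possibly very sparse, variance profiles. We assume that the $n\times n$ matrix of variances is stochastic, has entries at most $1/d$ and a two-sided spectral gap $\gamma$, and that $d\geq(\gamma^{-1}\log n)^{30}$. We prove that \emph{every} gap between consecutive roots is then $1+o(1)$ times the corresponding gap of the normalized Hermite polynomial, uniformly from one edge of the spectrum to the other. The largest roots, shifted and rescaled, converge to the zeros of the Airy function. We also obtain a Plancherel--Rotach formula in which the leading effect of the profile is a determinant. The results apply to the matching polynomial of every $d$-regular graph satisfying the same condition. The main step is a zero-free disc for the matching polynomial of the centred variances, which we derive from a maximum principle for a complex heat equation.
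\end{abstract}

\section{Introduction}

The expected characteristic polynomial of an $n\times n$ Wigner matrix with variances $1/n$ is $n^{-n/2}H_n(\sqrt n\,x)$, where $H_n$ is the monic Hermite polynomial \cite{FG}. Kornyik and Michaletzky \cite{KM} computed the two leading terms of the moments of its roots, and proposed these roots as a means of understanding the eigenvalues. The local statistics of the eigenvalues are known to persist for many matrices with unequal variances \cite{EYY}. For such matrices the expected polynomial is no longer a Hermite polynomial, and the recursion and the differential equation of $H_n$ are lost. We ask whether its roots are nevertheless spaced like those of $H_n$.

\begin{definition}
Let $X$ be a random Hermitian $n\times n$ matrix whose entries $X_{ij}$, $i\leq j$, are independent with mean zero and variances $s_{ij}=\E|X_{ij}|^2$. Its profile $S=[s_{ij}]$ is called $(d,\gamma)$-expanding, where $0<\gamma\leq1$, if all row sums of $S$ are $1$, all entries are at most $1/d$, and the eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$ of $S$ satisfy $|\lambda_j|\leq1-\gamma$ for $j\geq2$.
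\end{definition}

Throughout the paper $S$ is $(d,\gamma)$-expanding, $n$ exceeds a suitable absolute constant, and
\begin{equation}\label{hyp}
d\geq L^{30},\qquad\hbox{where } L=\gamma^{-1}\log n .
\end{equation}
This covers stochastic profiles with $s_{ij}\asymp1/n$, and flat periodic bands of width at least $n^{0.99}$. It also covers $S=A/d$, where $A$ is the adjacency matrix of any $d$-regular graph with a fixed two-sided gap and $d\geq(\log n)^{31}$. No symmetry or girth condition is imposed on the graph.

In the expansion of the determinant, a permutation with a cycle of length at least three contributes zero on average. This gives the identity of Godsil and Gutman \cite{GG},
\begin{equation}\label{defP}
P(x):=\E\det[xI-X]=\sum_M x^{n-2|M|}\prod_{\{i,j\}\in M}(-s_{ij}),
\end{equation}
where $M$ runs over the matchings of $\{1,\dots,n\}$. For $S=A/d$ this is the rescaled matching polynomial of the graph. By the theorem of Heilmann and Lieb \cite{HL}, a polynomial (\ref{defP}) with $s_{ij}\geq0$ has only real roots. We denote them by $x_1\geq\dots\geq x_n$, and the roots of $H_n(\sqrt n\,x)$ by $h_1>\dots>h_n$.

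The semicircle law for the roots of matching polynomials was proved for dense random graphs in \cite{CLL} (see also \cite{CFHH}), and for regular graphs of growing degree in \cite{Fr}. Limits at bounded degree are treated in \cite{ACFK}. These results describe the global distribution and do not see individual gaps. For connected vertex-transitive graphs the roots are known to be simple \cite{KC}. Local asymptotics of correlations of characteristic polynomials are available for certain special Gaussian band profiles, see e.g.\ \cite{Sh}.

Our main result, Theorem \ref{gaps}, states that under (\ref{hyp})
\[
\max_{1\leq k<n}\left|\frac{x_k-x_{k+1}}{h_k-h_{k+1}}-1\right|\longrightarrow0\qquad(n\to\infty),
\]
and it locates the extreme roots. Thus the Hermite pattern holds at scale $1/n$, without a single exceptional root, even when each row of $X$ has only polylogarithmically many nonzero entries.

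The proof has three parts. In Section \ref{sec2} we subtract the flat profile from $S$ and show that the generating function of the matchings of the remainder has no zeros in a disc slightly larger than the unit disc. In Section \ref{sec3} we recover $P$ from this function by a one-dimensional Gaussian integral, and extend the Plancherel--Rotach formula for $H_n$ (\cite{Sz}, Theorem 8.22.9) to $P$. Section \ref{sec4} treats the edge and the gaps.

Subtracting the flat matrix is a known device. McCullagh \cite{Mc} used it to approximate dense permanents by determinants, and it is combined with Gaussian integrals in \cite{Yi} and \cite{EP}. For a sparse profile the remainder involves exponentially large cancellations, and the new ingredient is the argument of Section \ref{sec2} that controls them. It is modelled on the comparison principle for Hamilton--Jacobi equations. Such equations were applied to logarithms of partition functions by Brydges and Kennedy \cite{BK}.

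The letters $C,c$ and the constants in $O(\cdot)$ are positive and absolute. Limits, $o(1)$ and $\sim$ refer to an arbitrary sequence of profiles satisfying (\ref{hyp}) with $n\to\infty$. Note that $L\to\infty$ and $L^{30}\leq d\leq n$.

\section{A zero-free disc for the centred matching polynomial}\label{sec2}

Let $\one$ be the vector of ones, let $J=\one\one^T$, and put $B=[b_{ij}]=S-J/n$. Then $B\one=0$, and the eigenvalues of $B$ are $0,\lambda_2,\dots,\lambda_n$. Since $B=(I-J/n)S$, every column of $B$ has Euclidean norm at most $d^{-1/2}$. Also $|b_{ij}|\leq1/d$. Consequently
\begin{equation}\label{traces}
\Big|\sum_{j\geq2}\lambda_j\Big|\leq\frac nd,\qquad \sum_{j\geq2}\lambda_j^2\leq\frac nd,\qquad\sum_{j\geq2}|\lambda_j|\leq\frac n{\sqrt d}.
\end{equation}
Define
\[
Z(t)=\sum_M\prod_{\{i,j\}\in M}(-t\,b_{ij}).
\]

\begin{theorem}\label{zerofree}
Under (\ref{hyp}), $Z$ has no zeros in the disc $|t|\leq1+1/L$. In this disc the branch of its logarithm vanishing at $0$ satisfies
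\[
\log Z(t)=-\frac12\sum_{j\geq2}\log(1-t\lambda_j)+O\left(\frac{nL^4}{d^2}\right).
\]
\end{theorem}

\begin{proof}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $u\cdot v=\sum u_iv_i$, without conjugation. A product of vectors without a dot is taken coordinatewise.

Fix $t$ in the disc and put $K=-tB$. Then $K\one=0$ and
\begin{equation}\label{Kbounds}
\|K\|\leq1-\frac\gamma2,\qquad|K_{ij}|\leq\frac2d,\qquad\|Ke_i\|\leq\frac2{\sqrt d},\qquad\sum_j|K_{ij}|\leq3 .
\end{equation}
For $m\geq1$ the absolute row sums of $B^m=S^m-J/n$ are at most $\min(2,\sqrt n(1-\gamma)^m)$. Hence, for $0\leq s\leq1$, the symmetric matrix $G_s=(I+sK)^{-1}$ satisfies
\begin{equation}\label{Gbound}
\sum_j|(G_s)_{ij}|\leq2\sum_{0\leq m\leq L}(1+1/L)^m+\sqrt n\sum_{m>L}(1-\gamma/2)^m\leq CL .
\end{equation}

We attach a variable to each vertex and switch on the edges gradually. For $u\in\C^n$ let
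\[
p_s(u)=\sum_M\ \prod_{\{i,j\}\in M}sK_{ij}\prod_{i\ \mathrm{not\ covered\ by}\ M}(1+u_i),
\]
so that $p_s(0)=Z(st)$. This polynomial is affine in each variable. Sorting the matchings by what happens at the vertex $i$, and differentiating in $s$, we get respectively
\[
p_s=(1+u_i)\partial_ip_s+s\sum_jK_{ij}\partial_i\partial_jp_s,\qquad
\partial_sp_s=\frac12\sum_{i,j}K_{ij}\partial_i\partial_jp_s .
\]
Where $p_s\neq0$, put $\delta=\delta_s=\nabla p_s/p_s-\one$. Write $\partial_q=\sum_jq_j\partial_j$ and $D_i=\partial_{Ke_i}$. For a vector-valued function $\chi$, let $D\chi$ be the vector with coordinates $D_i\chi_i$. Since $K\one=0$, the two identities become
\begin{align}
&\delta+(\one+\delta)(u+sK\delta)+sD\delta=0,\label{SD}\\
&\partial_s\log p_s=\frac12\,\delta\cdot K\delta+\frac12\sum_iD_i\delta_i .\label{HJ}
\end{align}

The operator $D$ differentiates along short vectors, so it can be treated as a perturbation. For a function $\chi$ with values in $\C^n$, let $[\chi]_\rho$ be the vector with coordinates $\sup_{\|v\|\leq\rho}|\chi_i(v)|$. Put $r=L^{-3}$.

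\begin{lemma}\label{stab}
Let $0\leq s\leq1$ and $r/2\leq\rho\leq r$. Let $\chi$ be holomorphic near the ball $\|v\|\leq\rho$. Suppose that on this ball $|\chi_i|\leq n$ and
\[
|\chi_i+s(K\chi)_i+sD_i\chi_i|\leq a_i+CL^{-2}\big(|\chi_i|+|(K\chi)_i|\big)
\]
for all $i$, where the $a_i\geq0$ do not depend on $v$. Then
\[
\|[\chi]_{\rho/2}\|_\nu\leq CL\|a\|_\nu+n^{-5}\qquad\hbox{for }\nu=1,2,\infty .
\]
\end{lemma}

\begin{proof}
Let $N=\lceil7\log_2n\rceil$ and $\varepsilon=\rho/(2N)\geq cL^{-4}$. If $\|v\|\leq\rho'-\varepsilon$ and $\rho'\leq\rho$, Cauchy's estimate on the complex line through $v$ in the direction $Ke_i$ gives
\[
|D_i\chi_i(v)|\leq\frac2{\varepsilon\sqrt d}\,([\chi]_{\rho'})_i\leq L^{-2}([\chi]_{\rho'})_i .
\]
This bounds each coordinate of $(I+sK)\chi(v)$, uniformly in $v$. By (\ref{Kbounds}), (\ref{Gbound}) and symmetry, the entrywise absolute values of $K$ and $G_s$ have norms at most $3$ and $CL$ on $\ell^\nu$. Applying $G_s$ we obtain
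\[
\|[\chi]_{\rho'-\varepsilon}\|_\nu\leq CL\|a\|_\nu+CL^{-1}\|[\chi]_{\rho'}\|_\nu .
\]
Here $CL^{-1}\leq1/2$. Iterate $N$ times, starting from $\|[\chi]_\rho\|_\nu\leq n^2$.
\end{proof}

We shall compare $|p_s|$ with the exponential of a quadratic function. Its curvature will be
\[
\kappa=\kappa_s=\frac1{1-\gamma/8-(1-\gamma/4)s},\qquad\hbox{so that}\quad1\leq\kappa\leq L,\quad\kappa'=(1-\gamma/4)\kappa^2 .
\]
Call a point $u$ \emph{tame} at time $s$ if $p_s(u)\neq0$ and
\[
|p_s(u+v)|\leq|p_s(u)|\exp\Big(1+\Re\,(\one+\delta(u))\cdot v+\frac\kappa2\|v\|^2\Big)\qquad\hbox{for all }v\in\C^n .
\]
At a tame point the function $\phi(v)=p_s(u+v)\e^{-(\one+\delta(u))\cdot v}/p_s(u)$ satisfies $\phi(0)=1$, and $|\phi|\leq\e^2$ for $\|v\|\leq\kappa^{-1/2}$. By the Schwarz lemma on complex lines, $|\phi-1|\leq1/2$ for $\|v\|\leq c\kappa^{-1/2}$. We apply Cauchy's estimates to $\log\phi$. They show that $\delta(u+v)$ is holomorphic near the ball $\|v\|\leq r$, and that on this ball, for unit vectors $q,q'$,
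\begin{equation}\label{reg}
\|\partial_q\delta(u+v)\|\leq C\kappa,\qquad\|\partial_q\partial_{q'}\delta(u+v)\|\leq C\kappa^{3/2},\qquad\|\delta(u+v)-\delta(u)\|\leq CL^{-2}.
\end{equation}

Call the time $s$ \emph{good} if $0$ is tame and $\|\delta(0)\|_\infty\leq L^{-2}$. At the origin, (\ref{SD}) reads $\delta=-sG_s\big(\delta\,(K\delta)+D\delta\big)$. At a good time the quadratic term can be absorbed, so
\begin{equation}\label{small}
\|\delta(0)\|_\infty\leq CL\max_i|D_i\delta_i(0)|\leq CL^2d^{-1/2}.
\end{equation}
The linearization of (\ref{SD}) on the ball $\|v\|\leq r$ is the operator
\[
\cL\chi=\chi+s(\one+\delta)(K\chi)+(v+sK\delta)\chi+sD\chi,\qquad\delta=\delta(v).
\]
At a good time $\|\delta(v)\|_\infty=O(L^{-2})$ on this ball. Therefore a bound $|(\cL\chi)_i|\leq a_i$ implies the main hypothesis of Lemma \ref{stab}. Differentiating (\ref{SD}) along a constant vector $q$ gives
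\begin{equation}\label{lin}
\cL\,\partial_q\delta=-(\one+\delta)q .
\end{equation}

\begin{lemma}\label{good}
Every $s\in[0,1]$ is good.
\end{lemma}

\begin{proof}
When $p_s(0)\neq0$, put
\[
\Psi_s(u)=\log\left|\frac{p_s(u)}{p_s(0)}\right|-\Re\,(\one+\delta_s(0))\cdot u-\frac{\kappa_s}2\|u\|^2 .
\]
This tends to $-\infty$ as $u\to\infty$, locally uniformly in $s$. Its maximum is therefore attained and is continuous in $s$. We show that for all $s\in[0,1]$
\begin{equation}\label{boot}
p_s(0)\neq0,\qquad\|\delta_s(0)\|_\infty<L^{-2},\qquad\max_u\Psi_s(u)<\frac{1+s}2 .
\end{equation}
These conditions are open. They hold at $s=0$, because $\log|1+z|\leq\Re z+|z|^2/2$.

Suppose that $s$ is the first time at which they fail. If $p_s(0)=0$, the bounds at earlier times give $p_s\equiv0$ in the limit. This is impossible, since the coefficient of $u_1\cdots u_n$ is $1$. By continuity $s$ is then good, and by (\ref{small}) the second condition still holds. Hence $\Psi_s$ has a maximizer $u$ with $\Psi_s(u)=(1+s)/2$. As this value was not reached earlier,
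\begin{equation}\label{touch}
\partial_s\Psi_s(u)\geq1/2 .
\end{equation}

The gradient of $\Psi_s$ vanishes at $u$, that is,
\begin{equation}\label{contact}
\delta(u)-\delta(0)=\kappa\bar u .
\end{equation}
Together with $\Psi_s(u+v)\leq\Psi_s(u)$ this shows that $u$ is tame. Since $p_s$ is affine in $u_i$, we have $\partial_i\delta_i=-(1+\delta_i)^2$. So (\ref{reg}) and (\ref{contact}) give $\kappa\|u\|_\infty\leq C\sqrt\kappa$.

We now compare $\delta$ near the two tame points $u$ and $0$. For $\|v\|\leq r$ put
\[
\Delta(v)=\delta(u+v)-\delta(v),\qquad Y(v)=u+sK\Delta(v),\qquad\Theta(v)=\Delta(v)-\sum_ju_j\partial_j\delta(v).
\]
By (\ref{reg}) and (\ref{contact}),
\[
|\Delta_i|\leq\kappa|u_i|+CL^{-2}\leq C\sqrt L,\qquad|Y_i|\leq C\sqrt L,\qquad|\Theta_i|\leq CL\sqrt n\leq n .
\]
Subtracting the equations (\ref{SD}) at $u+v$ and at $v$, and then using (\ref{lin}), we find the exact identities
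\[
\cL\Delta=-(\one+\delta)u-\Delta Y,\qquad\cL\Theta=-\Delta Y .
\]
In the first one, $|\Delta_iY_i|\leq CL^{3/2}|u_i|+CL^{-2}|(K\Delta)_i|$. Lemma \ref{stab} with $\nu=2$ therefore gives
\[
\|[\Delta]_{r/2}\|+\|[Y]_{r/2}\|\leq CL^{5/2}\|u\|+Cn^{-5}.
\]
Apply the lemma to the second identity, with $\nu=1$ and $a=[\Delta]_{r/2}[Y]_{r/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{local}
\|[\Theta]_{r/4}\|_1\leq CL^6\|u\|^2+Cn^{-5}.
\end{equation}

Let $W=\partial_s\log p_s$. By the definition of $\Psi_s$ and by (\ref{HJ}),
\begin{align*}
\partial_s\Psi_s(u)&=\Re\big[W(u)-W(0)-\nabla W(0)\cdot u\big]-\frac{\kappa'}2\|u\|^2\\
&=\Re\Big[\frac12\Delta(0)\cdot K\Delta(0)+\delta(0)\cdot K\Theta(0)+\frac12\sum_iD_i\Theta_i(0)\Big]-\frac{\kappa'}2\|u\|^2 .
\end{align*}
By (\ref{contact}), the first term in the bracket has modulus at most $\frac12(1-\gamma/2)\kappa^2\|u\|^2$. By (\ref{small}) and Cauchy's estimate, the other two are at most $CL^3d^{-1/2}\|[\Theta]_{r/4}\|_1$. Using (\ref{local}), we arrive at
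\[
\partial_s\Psi_s(u)\leq\Big(\frac{CL^9}{\sqrt d}-\frac\gamma8\kappa^2\Big)\|u\|^2+Cn^{-5}.
\]
The coefficient of $\|u\|^2$ is negative, because $\gamma\kappa^2\geq1/L$ and $\sqrt d\geq L^{15}$. This contradicts (\ref{touch}), so (\ref{boot}) holds throughout $[0,1]$.
\end{proof}

The lemma gives $Z(t)=p_1(0)\neq0$. It remains to evaluate (\ref{HJ}) at the origin.

Let $q,q'$ be columns of $K$, and put $\chi=\partial_q\delta$, $\chi'=\partial_{q'}\delta$. We use Lemma \ref{stab} with $\nu=\infty$; its a priori bound is supplied by (\ref{reg}). From (\ref{lin}) we get $\|[\chi]_{r/2}\|_\infty\leq CL/d$, and likewise for $\chi'$. The first inequality in (\ref{small}) then gives $\|\delta(0)\|_\infty\leq CL^2/d$. Differentiating (\ref{lin}) once more,
\[
\cL\,\partial_{q'}\chi=-\chi\,(q'+sK\chi')-\chi'\,(q+sK\chi),
\]
so $\|\partial_{q'}\chi(0)\|_\infty\leq CL^3/d^2$. In particular $\|D\chi(0)\|_\infty\leq CL^3/d^2$. At $v=0$, equation (\ref{lin}) now reads $(I+sK)\chi=-q+O(L^3/d^2)$ in each coordinate. Taking $q=Ke_i$ we obtain
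\[
D_i\delta_i(0)=-(G_sK)_{ii}+O(L^4/d^2).
\]
Since also $\delta(0)\cdot K\delta(0)=O(nL^4/d^2)$, equation (\ref{HJ}) yields
\[
\partial_s\log Z(st)=-\frac12\Tr\big[(I+sK)^{-1}K\big]+O(nL^4/d^2).
\]
Integration over $0\leq s\leq1$ proves the theorem.
\end{proof}

\section{The Plancherel--Rotach formula for the expected characteristic polynomial}\label{sec3}

We next describe $P$ on the whole oscillatory interval, apart from short pieces at its ends.

\begin{theorem}\label{PR}
Assume (\ref{hyp}). For $|x|\leq2-L^{-3}$ write $x=2\cos\theta$ with $0<\theta<\pi$. Then
\begin{equation}\label{PRf}
P(x)=2\Re\exp\Big(n\big(i\theta+\tfrac12\e^{-2i\theta}\big)-\frac12\sum_{j=1}^n\log\big(1-\lambda_j\e^{-2i\theta}\big)+R(x)\Big),
\end{equation}
where the logarithms are principal, and $R$ is a smooth complex-valued function with
\[
|R(x)|\leq C\,\frac{nL^{11}}{d^2},\qquad|R'(x)|\leq C\,\frac{nL^{24}}{d^2}.
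\]
\end{theorem}

\begin{proof}
Consider the polynomial $Q(w)=w^nZ(w^{-2})$. We first express $P$ through $Q$, and give a rough bound on $Q$ that is valid also where $Q$ has zeros. Put $\rho_0^2=1-\gamma/2$ and
\[
\ell(\rho)=\begin{cases}\log\rho,&\rho\geq\rho_0,\\ \log\rho_0+(\rho^2-\rho_0^2)/(2\rho_0^2),&0\leq\rho\leq\rho_0.\end{cases}
\]

\begin{lemma}\label{gauss}
For all complex $z$, integrating upwards along any vertical line,
\begin{equation}\label{int}
P(z)=\frac1i\sqrt{\frac n{2\pi}}\int Q(w)\,\e^{n(w-z)^2/2}\,dw .
\end{equation}
Moreover $|Q(w)|\leq\exp\big(n\ell(|w|)+2nL/\sqrt d\big)$ for all $w$.
\end{lemma}

\begin{proof}
Let $v_2,\dots,v_n\perp\one$ be real orthonormal eigenvectors of $S$. Let $g_1,\dots,g_n$ be independent standard normal variables, and put $\eta=i\sum_{j\geq2}\sqrt{\lambda_j}\,g_jv_j$. Then $\E\eta\eta^T=-B$, so Wick's formula gives $Q(w)=\E\prod_k(w+\eta_k)$. Adding $ig_1/\sqrt n$ to every coordinate of $\eta$ changes $-B$ into $-S$. Hence $P(z)=\E Q(z+ig_1/\sqrt n)$, which is (\ref{int}) after a shift of the line.

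Let $\rho=\max(|w|,\rho_0)$. Apply the inequality $|a|\leq\rho\exp((|a|^2-\rho^2)/(2\rho^2))$ to each factor $w+\eta_k$. Since $\sum_k\eta_k=0$ and $\|\eta\|^2=\sum_{j\geq2}|\lambda_j|g_j^2$,
\[
|Q(w)|\leq\e^{n\ell(|w|)}\,\E\,\e^{\|\eta\|^2/(2\rho^2)}=\e^{n\ell(|w|)}\prod_{j\geq2}\big(1-|\lambda_j|/\rho^2\big)^{-1/2}.
\]
Here $|\lambda_j|/\rho^2\leq1-\gamma/2$ and $\rho^2\geq1/2$. So the product is at most $\exp(2\gamma^{-1}\sum_{j\geq2}|\lambda_j|)$, and (\ref{traces}) finishes the proof.
\end{proof}

By Theorem \ref{zerofree} and (\ref{traces}), the function $\Phi(w)=\frac1n\log Z(w^{-2})$ is holomorphic and $O(L/d)$ for $|w|\geq1-1/(3L)$. Hence
\begin{equation}\label{Phi}
|\Phi^{(m)}(w)|\leq CL^{m+1}/d\qquad\hbox{for }|w|\geq1-\frac1{4L},\quad0\leq m\leq4 .
\end{equation}
In this region the integrand of (\ref{int}) is $\e^{nf_z(w)}$, where
\[
f_z(w)=\log w+\tfrac12(w-z)^2+\Phi(w).
\]
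Let $P_+(z)$ be the right-hand side of (\ref{int}) with the integral taken from $z/2$ to $z/2+i\infty$. This is an entire function, and $P(x)=2\Re P_+(x)$ for real $x$.

Fix $x=2\cos\theta$ as in the theorem, so that $\sin^2\theta\geq L^{-3}/2$, and let $|z-x|\leq L^{-13}$. On the disc $|w-\e^{i\theta}|\leq2L^{-4}$ we have $f_z''=1-\e^{-2i\theta}+O(L^{-4})$. The number $1-\e^{-2i\theta}$ has real part $2\sin^2\theta\geq L^{-3}$ and modulus $2\sin\theta\geq L^{-3/2}$. Also $f_z'(\e^{i\theta})=O(L^{-13})$. By Rouch\'e's theorem $f_z$ has exactly one critical point $w_*$ in the disc, and $w_*=\e^{i\theta}+O(L^{-23/2})$.

We take as contour the half-line from $x/2$ to $x/2+i\infty$, with its part $|w-\e^{i\theta}|\leq L^{-4}$ translated so as to be centred at $w_*$. The pieces are joined to each other and to $z/2$ by segments of length $O(L^{-23/2})$.

On the original half-line,
\[
\ell(|w|)+\tfrac12\Re(w-x)^2=\ell(|w|)-\tfrac12|w|^2+\tfrac14x^2 .
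\]
The function $\ell(\rho)-\rho^2/2$ increases on $[0,1]$, has a nondegenerate maximum $-1/2$ at $\rho=1$, and decreases afterwards. Outside the central part we have $\big||w|^2-1\big|\geq L^{-4}\sin\theta$. There the displayed expression is therefore at most
\[
\tfrac14x^2-\tfrac12-cL^{-11}(1+|w|^2).
\]
With a smaller $c$, this bound survives the replacement of $x$ by $z$, the passage to the joining segments, and the addition of $2L/\sqrt d\leq2L^{-14}$. On the other hand, $\Re f_z(w_*)=\frac14x^2-\frac12+O(L^{-23/2})$. By Lemma \ref{gauss}, the integral outside the central segment is $O(\e^{-cn/L^{11}})\,|\e^{nf_z(w_*)}|$.

On the central segment write $w=w_*+iy$ and $a=f_z''(w_*)$, so that $\Re a\geq L^{-3}/2$ and $|a|\leq3$. Taylor's formula gives, for $|y|\leq L^{-4}$ and some $a_3=O(1)$,
\[
\e^{n(f_z(w)-f_z(w_*))}=\e^{-nay^2/2}(1+na_3y^3)+O\big((ny^4+n^2y^6)\,\e^{-ny^2\Re a/4}\big).
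\]
The odd term integrates to zero, and we obtain
\[
P_+(z)=a^{-1/2}\,\e^{nf_z(w_*)}\big(1+O(L^{11}/n)\big).
\]

Let $\omega$ be the solution of $\omega+1/\omega=z$ near $\e^{i\theta}$. Since $f_z'(\omega)=\Phi'(\omega)$, we have $w_*-\omega=O(L^{7/2}/d)$. Hence
\[
f_z(w_*)=\log\omega+\tfrac12\omega^{-2}+\Phi(\omega)+O(L^7/d^2),\qquad a=(1-\omega^{-2})\big(1+O(L^5/d)\big).
\]
Substitute the expression of Theorem \ref{zerofree} for $n\Phi(\omega)$. The factor $(1-\omega^{-2})^{-1/2}$ supplies the term $j=1$ in (\ref{PRf}). Let $R(z)$ be the sum of the errors in the exponent. It is $O(nL^{11}/d^2)$, because $1/n\leq1/d\leq n/d^2$. Each error is holomorphic in $z$ and does not depend on the choice of the nearby point $x$. So $P_+(x)$ equals the exponential in (\ref{PRf}), and Cauchy's estimate gives the bound on $R'$.
\end{proof}

\begin{remark}
For $S=J/n$ only the term $j=1$ remains, and (\ref{PRf}) is the classical formula. Continued to large $z=\omega+1/\omega$, with $|\omega|>1$, this term is
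\[
-\frac12\log(1-\omega^{-2})=\sum_{k\geq1}\Big(2^{2k-1}-\binom{2k-1}k\Big)\frac{z^{-2k}}{2k}.
\]
Thus the second coefficient of the moments found in \cite{KM} is the contribution of the top eigenvalue of the profile.
\end{remark}

The value of $P$ at the origin counts perfect matchings, which gives the following analogue of the approximation in \cite{Mc}.

\begin{proposition}
Let $n$ be even, and let $A$ be the adjacency matrix of a $d$-regular graph for which $S=A/d$ satisfies (\ref{hyp}). Then the number of perfect matchings of the graph is
\[
2\,(d/\e)^{n/2}\det(I+A/d)^{-1/2}\exp\big(O(nL^{11}/d^2)\big).
\]
\end{proposition}

\begin{proof}
By (\ref{defP}) this number is $d^{n/2}|P(0)|$. As $Q(iy)$ is real for real $y$, so is $P_+(0)$. Hence $|P(0)|=2|P_+(0)|$, and we take $\theta=\pi/2$ in the formula for $P_+$.
\end{proof}

\section{The extreme roots and the gaps between the roots}\label{sec4}

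Let $0>\alpha_1>\alpha_2>\cdots$ be the zeros of the Airy function
\[
\Ai(s)=\frac1{2\pi i}\int_{\infty\e^{-i\pi/3}}^{\infty\e^{i\pi/3}}\e^{u^3/3-su}\,du .
\]
Recall that they are simple, that $\Ai$ has no other complex zeros, and that $\Ai>0$ on $[0,\infty)$.

\begin{theorem}\label{gaps}
Along any sequence of profiles satisfying (\ref{hyp}) with $n\to\infty$, the following hold.
\begin{itemize}
\item[(a)] There is a number
\[
\tau=2-\frac1n\sum_{j\geq2}\frac{\lambda_j}{1-\lambda_j}+O\Big(\frac{L^6}{d^2}\Big),
\]
depending on the profile, such that $n^{2/3}(x_k-\tau)\to\alpha_k$ for every fixed $k$.
\item[(b)] $\displaystyle\max_{1\leq k<n}\left|\frac{x_k-x_{k+1}}{h_k-h_{k+1}}-1\right|\to0$. In particular all roots of $P$ are simple for large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
We first recall why $P$ has no root $x\geq2$. Let $P_U$ be the polynomial (\ref{defP}) formed on a vertex set $U$. For $i\in U$,
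\[
P_U=xP_{U\setminus\{i\}}-\sum_{j\in U\setminus\{i\}}s_{ij}P_{U\setminus\{i,j\}} .
\]
Induction on $|U|$ gives $P_U(x)\geq P_{U\setminus\{i\}}(x)>0$ for $x\geq2$.

\medskip
\emph{The critical points near the edge.} Write $f_z'(w)=\zeta(w)-z$, where $\zeta(w)=w+1/w+\Phi'(w)$. On the disc $|w-1|\leq1/(4L)$ we have $\zeta''=2+O(1/L)$, and $\zeta$ is real for real $w$. By (\ref{Phi}), $\zeta'$ has a real zero $w_0=1+O(L^3/d)$. Define
\[
\tau=\zeta(w_0)=2+\Phi'(1)+O(L^6/d^2).
\]
Theorem \ref{zerofree} and Cauchy's estimate turn this into the expression in (a). Note that $\tau-2=O(L^2/d)=o(L^{-3})$.

On the same disc $\zeta(w)-\tau=\psi(w)^2$, where $\psi(w)=(w-w_0)(1+O(1/L))$ is holomorphic, and real for real $w$. Let $x$ be real with $|x-\tau|\leq2L^{-3}$, and take $\sqrt{x-\tau}$ on the nonnegative real or the positive imaginary axis. By Rouch\'e's theorem the equation $\psi(w)=\sqrt{x-\tau}$ has exactly one solution $w_*$ with $|w_*-w_0|<1/(5L)$. It is a critical point of $f_x$, and
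\[
w_*-w_0=(1+o(1))\sqrt{x-\tau},\qquad b:=f_x''(w_*)=(2+o(1))\sqrt{x-\tau}.
\]
For $x\geq\tau$ both $w_*$ and $b$ are real. Along segments in the region of (\ref{Phi}), for small $|u|$,
\begin{equation}\label{cubic}
f_x(w_*+u)-f_x(w_*)=\frac b2u^2+\frac{u^3}3\big(1+O(|u|)+o(1)\big).
\end{equation}

The ray $\arg u=\pi/3$ stays in that region. We claim that on it, for a small absolute constant $c_0$,
\begin{equation}\label{descent}
\Re\big(f_x(w_*+u)-f_x(w_*)\big)\leq\begin{cases}-c\,(|b||u|^2+|u|^3),&|u|\leq c_0,\\-c\,|u|^2,&|u|\geq c_0.\end{cases}
\end{equation}
The first case follows from (\ref{cubic}). For the second, note that $f_x'(w_*+u)=u^2/(1+u)+o(1)$ uniformly on the ray. Hence the derivative of $\Re f_x$ along the ray is $-|u|^2\Re\frac1{1+u}+o(1)$, and $\Re\frac1{1+u}\geq c/(1+|u|)$.

\medskip
\emph{Proof of (a).} Let $x$ be any sequence in $[\tau,\tau+L^{-3}]$. Deform the line in (\ref{int}) into the two rays $\arg(w-w_*)=\pm\pi/3$. This is allowed, since the integrand is entire and has Gaussian decay in the sectors crossed. Rescale $u=w-w_*$ by $\sigma=\min(n^{-1/3},(nb)^{-1/2})$. Along a subsequence, $nb\sigma^2\to\mu$ and $n\sigma^3\to\beta$, where $\mu,\beta\geq0$ and $\max(\mu,\beta)=1$. By (\ref{cubic}), (\ref{descent}) and dominated convergence,
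\[
\frac{P(x)\,\e^{-nf_x(w_*)}}{\sigma\sqrt{2\pi n}}\longrightarrow\frac1{2\pi i}\int_{\infty\e^{-i\pi/3}}^{\infty\e^{i\pi/3}}\e^{\mu u^2/2+\beta u^3/3}\,du .
\]
The limit is $(2\pi)^{-1/2}$ if $\beta=0$. Otherwise it is a positive multiple of $\Ai(\mu^2/(4\beta^{4/3}))$. In both cases it is positive. Since $\tau+L^{-3}>2$, we conclude that for large $n$ the polynomial $P$ has no root in $[\tau,\infty)$.

Now take $x=\tau$, so that $w_*=w_0$ and $b=0$. We use the identity
\begin{equation}\label{shift}
f_{x+\varepsilon}(w)=f_x(w)+\varepsilon(x-w)+\varepsilon^2/2 .
\end{equation}
With $\varepsilon=sn^{-2/3}$, the same rescaling gives
\[
\frac{P(\tau+sn^{-2/3})}{\sqrt{2\pi}\,n^{1/6}}\exp\big(-nf_\tau(w_0)-sn^{1/3}(\tau-w_0)\big)\longrightarrow\Ai(s),
\]
locally uniformly in $s\in\C$. Hurwitz's theorem and the absence of roots above $\tau$ prove (a).

\medskip
\emph{Proof of (b).} The roots are symmetric about $0$, so it suffices to consider $k\leq n/2$, for which $x_k\geq0$. We claim that for every sequence $k\to\infty$ with $k\leq n/2$,
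\begin{equation}\label{spacing}
x_k-x_{k+1}\sim\frac{2\pi}{n\sqrt{\tau^2-x_k^2}} .
\end{equation}
By passing to subsequences we may treat two cases separately.

Suppose first that $x_k\leq2-L^{-3}$. Let $\vartheta(x)$ be the imaginary part of the exponent in (\ref{PRf}), so that $P$ is a positive smooth multiple of $\cos\vartheta$. By (\ref{traces}), the derivative of the sum in (\ref{PRf}) with respect to $\theta$ is $O(1/\sin\theta+nL/d)$. Using $\sin\theta\geq cL^{-3/2}$ and the bound on $R'$, we get
\[
\vartheta'(x)=-n\sin\theta\,\big(1+O(L^5/d)\big).
\]
Between consecutive roots $\vartheta$ changes by $\pi$, and $\sin\theta$ changes by a factor $1+o(1)$. Since $2\sin\theta=\sqrt{4-x^2}\sim\sqrt{\tau^2-x^2}$, this proves (\ref{spacing}).

Suppose next that $x=x_k>2-L^{-3}$, and put $y=\sqrt{\tau-x}$. Since $k\to\infty$, part (a) gives $ny^3\to\infty$. Here $\Im w_*\sim y$ and $b\sim2iy$. In (\ref{int}) we use a contour symmetric about the real axis. Its upper half runs from the real axis to $w_*$ along $\arg(w-w_*)=13\pi/12$, and then follows the ray $\arg(w-w_*)=\pi/3$. The first segment has length $O(y)=O(L^{-3/2})$, so it lies in the region of (\ref{Phi}). Both $iu^2$ and $u^3$ have negative real part on it, so by (\ref{cubic}) the bound (\ref{descent}) holds there as well.

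Take $\varepsilon=s/(ny)$ in (\ref{shift}), and rescale $u$ by $(ny)^{-1/2}$. By dominated convergence, the upper half of the contour contributes
\[
A_n\,\e^{s(x-\Re w_*)/y}\big(\e^{-is}+o(1)\big)
\]
to $P(x+s/(ny))$, locally uniformly in $s\in\C$. The number $A_n$ does not depend on $s$. It is nonzero, because the limiting integral is $\int\e^{iu^2}du=\sqrt\pi\,\e^{i\pi/4}$. The lower half contributes the same expression with $\bar A_n$ and $\e^{is}$. After division by a nonvanishing factor, every subsequential limit of $P(x+s/(ny))$ therefore has the form $\cos(s-s_0)$ with $s_0$ real. It vanishes at $s=0$. By Hurwitz's theorem, $x_k$ is a simple root and $x_k-x_{k+1}\sim\pi/(ny)$. This is (\ref{spacing}), as $\tau+x_k\to4$.

It remains to match the indices. Put
\[
N(x)=\frac n{2\pi}\int_x^\tau\sqrt{\tau^2-\xi^2}\,d\xi .
\]
The gap in (\ref{spacing}) is $o(\tau-x_k)$, so $N(x_{k+1})-N(x_k)\to1$. This holds along every sequence $k\to\infty$ with $k\leq n/2$, hence uniformly once $k$ and $n$ are large. For fixed $k$, $N(x_k)$ is bounded by (a). Summing, we obtain $N(x_k)\sim k$ as $k\to\infty$.

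Define $q_k\in[0,2]$ by $\frac n{2\pi}\int_{q_k}^2\sqrt{4-\xi^2}\,d\xi=k$. The integral $\int_q^2\sqrt{4-\xi^2}\,d\xi$ is strictly decreasing in $q$, and is asymptotic to $\frac43(2-q)^{3/2}$ as $q\to2$. Since $\tau\to2$, the relation $N(x_k)\sim k$ gives $\tau^2-x_k^2\sim4-q_k^2$. Altogether
\[
x_k-x_{k+1}\sim\begin{cases}n^{-2/3}(\alpha_k-\alpha_{k+1}),&k\hbox{ fixed},\\[2pt]2\pi\big/\big(n\sqrt{4-q_k^2}\big),&k\to\infty,\ k\leq n/2 .\end{cases}
\]
The right-hand side does not depend on the profile. The flat profile $J/n$ satisfies (\ref{hyp}) with $d=n$ and $\gamma=1$, and its roots are the $h_k$. Hence the ratio in (b) tends to $1$ along every sequence of indices that is constant or tends to infinity. Every sequence of indices has such a subsequence, and (b) follows.
\end{proof}

\section{Concluding remarks}

The identity between the expected characteristic polynomial and $H_n$ depends on the variances being equal. Theorem \ref{gaps} shows that the spacing of the roots does not. Under (\ref{hyp}) the profile moves the edge by a small amount and leaves every gap asymptotically unchanged.

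Neither the growth of $d$ nor either side of the spectral gap can simply be dropped. For $d$-regular graphs of fixed degree and growing girth, the roots follow the Kesten--McKay law instead of the semicircle law (see \cite{ACFK}), so Theorem \ref{gaps}(b) fails. For two disjoint copies of a complete graph the eigenvalue $1$ is repeated, and so is every root. For the balanced complete bipartite graph $-1$ is an eigenvalue, and $P$ is a Laguerre polynomial in a multiple of $x^2$. By the Mehler--Heine formula (\cite{Sz}, Theorem 8.1.3), its central gap is asymptotically $2j_{0,1}/\pi\approx1.53$ times the Hermite gap, where $j_{0,1}$ is the first positive zero of the Bessel function $J_0$.

We have not tried to optimize the exponent $30$. The logarithm in (\ref{hyp}) enters through (\ref{Gbound}) and through the number of iterations in Lemma \ref{stab}. We do not know whether Theorem \ref{gaps}(b) remains true for a fixed gap when $d\to\infty$ arbitrarily slowly.

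\end{document}
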